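# OPTIMAL PERIODIC PARTITIONS FOR AGGREGATED DATA: THE HONEYCOMB FAILS AT FIVE REGIONS PER PERIOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a partition of the plane, let $\alpha$ be the infimum of $\int|\nabla u|^2/\int|u|^2$ over the functions whose integral over every region is zero. We study the maximization of $\alpha$ among periodic partitions with $N$ regions per period and mean area one. For regions of arbitrary shape the supremum is $4\pi\delta_N/N$, where $\delta_N$ is the greatest density of an $N$-fold lattice packing of discs. The regular honeycomb has $\alpha=2\pi^2/\sqrt3$, and is therefore optimal when $N\le4$. For every $N\ge5$ it is not even locally optimal among tilings by convex hexagons of equal area.

AMS Subject Classification: 49Q10, 35P15, 41A44, 52C15, 65F10

Key Words: Aggregated data, Constrained eigenvalues, Optimal partitions, Honeycomb, Multiple packings, Iterative schemes.

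## SIGNIFICANCE AND EXPLANATION

A density is often known only through its totals over regions, and is then estimated by the smoothest surface having those totals. One number, depending only on the regions, determines both the worst mean square error of this estimate and the speed of the constrained Jacobi scheme which computes it on a fine mesh. It is natural to expect regular hexagons to give the best value of this number. They do among patterns which repeat after at most four regions. A pattern of five slightly irregular convex hexagons does better.

## §1. Introduction

This paper concerns the choice of the regions over which data are aggregated. A *periodic partition with $N$ regions per period* consists of the translates, by a lattice $\Lambda$, of $N$ bounded measurable sets of positive area. These translates, the *regions*, are required to cover almost every point of the plane exactly once. For such a partition $\mathcal T$ put

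$$\alpha(\mathcal T)=\inf\Big\{\frac{\int|\nabla u|^2}{\int|u|^2}:\ 0\ne u\in H^1(\mathbb R^2),\ \int_Ku=0\ \text{ for every region }K\Big\}. \tag{1}$$

The product of $\alpha(\mathcal T)$ and the mean area of the regions is unchanged by dilation.

**Problem 1:** Find the supremum of $\alpha(\mathcal T)$ over the periodic partitions with $N$ regions per period and mean area one.

**Problem 2:** Decide whether the regular honeycomb is the best of these partitions when the regions must be convex and of equal area.

Section 2 reduces (1) to a problem on one period. In section 3 we show that the answer to Problem 1 is $4\pi\delta_N/N$, where $\delta_N$ is the greatest density of an $N$-fold lattice packing of discs. The regions used there to approach the supremum need not be connected. In section 4 we prove that the honeycomb of unit area has $\alpha=2\pi^2/\sqrt3=11.396\ldots$, so that it solves both problems when $N\le4$. Our main result is in section 5: for every $N\ge5$ the answer to Problem 2 is negative, and explicit, arbitrarily small deformations of the honeycomb increase $\alpha$. We do not determine the best convex partition for $N\ge5$.

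The problems arise from [Dyn, Ferguson], where iterative schemes for constrained minimization are proved to converge and are applied to the surface of [Tobler] and [Dyn, Wahba]. The regions are regarded there as given. Section 6 explains how $\alpha$ governs the error of the surface and the rate of the Jacobi scheme, and carries the main result over to a square.

In one dimension equal intervals are optimal, even in competition with arbitrary linear data; see [Melkman, Micchelli] and [Floater, Sande]. In higher dimensions $\alpha$ is usually estimated by applying the Poincaré inequality to each region separately, as in [Owhadi]. By [Weinberger] this method cannot give more than $10.65$ for regions of unit area. The honeycomb is known to be optimal for several costs which are computed region by region; see [Hales], [Bucur, Fragalà] and, for convex regions, [Bucur, Fragalà, Velichkov, Verzini]. In (1) the regions interact, and we have found no earlier treatment of Problems 1 and 2.

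The closest ideas come from the point sampling of band-limited functions. There [Petersen, Middleton] used disc packings to show that the hexagonal lattice is the best lattice, and [Cheung, Marks] showed that periodic sets other than lattices can be sparser. Our upper bound uses the same count of frequencies. Averages over regions also respond to high frequencies, which must be controlled in the lower bounds. The values of $\delta_N$ which we use are those of [Heppes] and [Blundon].

## §2. Preliminaries

Let $\Gamma=\{\gamma:\gamma\cdot\lambda\in2\pi\mathbb Z\text{ for all }\lambda\in\Lambda\}$ be the dual lattice. A *$\Lambda$-wave* with wave vector $\xi$ is a function in $H^1_{\rm loc}(\mathbb R^2)$ of the form

$$u(x)=\sum_{\gamma\in\Gamma}c_\gamma e^{i(\xi+\gamma)\cdot x}.$$

Equivalently, $u(x+\lambda)=e^{i\xi\cdot\lambda}u(x)$ for $\lambda\in\Lambda$. Only the class of $\xi$ modulo $\Gamma$ matters. Let $M(u)$, $J_1(u)$, $J_2(u)$ be the means over a period of $|u|^2$, $|\partial_1u|^2$, $|\partial_2u|^2$, and let $J=J_1+J_2$. Thus

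$$M(u)=\sum|c_\gamma|^2,\qquad J(u)=\sum|\xi+\gamma|^2|c_\gamma|^2 .$$

A function is *admissible* if its integral over every region is zero. For a wave this amounts to $N$ linear conditions. We write $\hat f(\zeta)=\int f(x)e^{i\zeta\cdot x}dx$, and let $\Pi$ be a period parallelogram. The translates of a region $K$ are disjoint, so Parseval's formula gives

$$\int_Ku=\sum_\gamma c_\gamma\hat\chi_K(\xi+\gamma),\qquad \sum_\gamma|\hat\chi_K(\xi+\gamma)|^2=|\Pi|\,|K|. \tag{2}$$

Each region $K$ has a function $g_K\in C_c^\infty$ with integral one over $K$ and zero over every other region. Indeed, the finitely many regions which meet a disc containing $K$ in positive area define independent functionals on the test functions of that disc. If the $g_K$ are chosen periodically, then

$$\Big\|\sum_Kv_Kg_K\Big\|_{H^1}^2\le C\sum_K|v_K|^2. \tag{3}$$

The next two lemmas are standard in Floquet theory [Kuchment], apart from the constraints.

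**Lemma 2.1:** The number $\alpha(\mathcal T)$ is the infimum of $J(u)/M(u)$ over all nonzero admissible $\Lambda$-waves. The infimum (1) is unchanged if $u$ is required to have compact support.

**Proof:** If $v\in H^1(\mathbb R^2)$ is admissible, then $v_\xi(x)=\sum_\lambda v(x+\lambda)e^{-i\xi\cdot\lambda}$ is an admissible wave for almost every $\xi$. The integrals $\int|v|^2$ and $\int|\nabla v|^2$ are $|\Pi|$ times the averages in $\xi$ of $M(v_\xi)$ and $J(v_\xi)$. Hence $\alpha(\mathcal T)\ge\inf J/M$.

Conversely, let $u\ne0$ be an admissible wave and let $0\neq\varphi\in C_c^\infty$. The function $\varphi(x/\ell)u(x)$ has $L^2$ norm of order $\ell$, and its Rayleigh quotient tends to $J(u)/M(u)$ as $\ell\to\infty$. Its integrals $v_K$ over the regions are $O(1/\ell)$, and only $O(\ell^2)$ of them are nonzero. Subtracting $\sum v_Kg_K$ makes it admissible, and by (3) changes it by only $O(1)$ in $H^1$. ∎

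**Lemma 2.2:** Let $u_n$ be $\Lambda$-waves with $M(u_n)=1$ and $J(u_n)$ bounded. Along a subsequence, suitably chosen wave vectors converge and the coefficients converge in $\ell^2$. The limiting wave $u$ satisfies $M(u)=1$ and $J(u)\le\liminf J(u_n)$, and $u_n\to u$ in $L^2_{\rm loc}$. If also $J(u_n)\to J(u)$, then $u_n\to u$ in $H^1_{\rm loc}$.

**Proof:** Choose the wave vectors $\xi_n$ in a bounded set. Then $\sum|\gamma|^2|c^n_\gamma|^2$ is bounded, which gives compactness in $\ell^2$. The sequences $((\xi_n+\gamma)c_\gamma^n)_\gamma$ converge weakly in $\ell^2$, and they converge strongly if their norms converge to the norm of the limit. ∎

## §3. Regions of Arbitrary Shape

Let $R_N(\Gamma)$ be the largest $R$ such that every open disc of radius $R$ contains at most $N$ points of $\Gamma$. Equivalently, it is the largest radius for which the open discs centered at $\Gamma$ form an *$N$-fold packing*, that is, cover no point more than $N$ times. By definition, $\delta_N$ is the supremum of $\pi R_N(\Gamma)^2/\det\Gamma$ over all lattices.

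**Theorem 3.1:** Assume that $|\Pi|=N$. Then the supremum of $\alpha(\mathcal T)$ over the $\Lambda$-periodic partitions with $N$ regions per period is $R_N(\Gamma)^2$. It can be approached with regions which have area one and are finite unions of parallelograms.

**Proof:** Write $R=R_N(\Gamma)$. If $R'>R$, there is a $\xi$ such that $|\xi+\gamma|<R'$ for $N+1$ values of $\gamma$. Some nonzero combination of the corresponding exponentials satisfies the $N$ conditions of admissibility. Hence $\alpha(\mathcal T)\le R^2$ by Lemma 2.1.

For the opposite inequality we first construct positive densities, and then replace them by sets.

*Step 1.* Let $\beta$ be a smooth even function which is positive for $|\zeta|<R$, is zero elsewhere, and has $\beta(0)=1$. Choose a vector $\tau$ with $\tau\cdot\gamma\ne0$ for all nonzero $\gamma\in\Gamma$. For a real polynomial $p$, define a real Schwartz function $\psi_p$ by

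$$\hat\psi_p(\zeta)=\beta(\zeta)\,p(i\tau\cdot\zeta).$$

This device is borrowed from the sampling of derivatives [Papoulis]. The polynomial

$$p_0(z)=\prod_{\gamma\in\Gamma,\ 0<|\gamma|<R}\Big(1-\frac z{i\tau\cdot\gamma}\Big)$$

is real and has degree less than $N$. Since $\hat\psi_{p_0}$ equals one at the origin and vanishes on the rest of $\Gamma$, Poisson summation gives $\sum_\lambda\psi_{p_0}(x-\lambda)=1/N$.

Let $a(x)=(1+\varepsilon^2|x|^2)^{-3/2}$. Its Fourier transform is a positive multiple of $e^{-|\zeta|/\varepsilon}$. By Poisson summation again, the $\Gamma$-periodic function $\tilde a(\zeta)=\sum_\lambda a(\lambda)e^{i\zeta\cdot\lambda}$ is positive. Put

$$\rho_p(x)=\tilde a(0)^{-1}\sum_\lambda a(\lambda)\psi_p(x-\lambda).$$

We have $|a(\lambda)/a(x)-1|\le(1+\varepsilon|x-\lambda|)^3-1$. Therefore $\varepsilon$ can be fixed so small that $\rho_{p_0}\ge ca$ for some $c>0$, while $|\rho_p|\le C_pa$ for every $p$. For small $\eta>0$ set

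$$p_j=p_0+\eta z^j\quad(1\le j<N),\qquad p_N=p_0-\eta\sum_{j=1}^{N-1}z^j .$$

These form a basis of the polynomials of degree less than $N$. The functions $\rho_j=\rho_{p_j}$ satisfy

$$\rho_j>0,\qquad\int\rho_j=1,\qquad\sum_{j=1}^N\sum_\lambda\rho_j(x+\lambda)=1 .$$

*Step 2.* Divide $\Pi$ into $n^2$ congruent parallelograms $P$ similar to $\Pi$. For each $P$ the numbers $\int_{P+\lambda}\rho_j$ add up to $|P|$. For each $j$, merge the numbers having $|\lambda|>n$ into the one having $\lambda=0$. Cut $P$ into finitely many strips $P_{j,\lambda}$ with the resulting areas, and put

$$K_j^n=\bigcup_{P,\lambda}(P_{j,\lambda}+\lambda).$$

These sets have area one and generate a $\Lambda$-periodic partition $\mathcal T_n$. Moreover

$$|\hat\chi_{K_j^n}(\zeta)-\hat\rho_j(\zeta)|\le \frac{C|\zeta|}{n}+2\sum_{|\lambda|>n}\int_{\Pi+\lambda}\rho_j. \tag{4}$$

*Step 3.* Choose waves $u_n$ admissible for $\mathcal T_n$ with $M(u_n)=1$ and $J(u_n)\le\alpha(\mathcal T_n)+1/n$. Let $u$ be a limit given by Lemma 2.2. By (2) and (4), the sequences $(\hat\chi_{K_j^n}(\xi_n+\gamma))_\gamma$ converge weakly in $\ell^2$ to $(\hat\rho_j(\xi+\gamma))_\gamma$. Passing to the limit in the conditions of admissibility, and cancelling $\tilde a(\xi)/\tilde a(0)$, we find

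$$\sum_\gamma c_\gamma\,\beta(\xi+\gamma)\,p_j(i\tau\cdot(\xi+\gamma))=0\qquad(1\le j\le N).$$

At most $N$ of the factors $\beta(\xi+\gamma)$ are nonzero, and the nodes $i\tau\cdot(\xi+\gamma)$ are distinct. Hence $c_\gamma=0$ whenever $|\xi+\gamma|<R$. Thus $J(u)\ge R^2$, and $\sup_n\alpha(\mathcal T_n)\ge R^2$. ∎

**Corollary 3.2:** The supremum in Problem 1 is $4\pi\delta_N/N$. It equals $2\pi^2/\sqrt3$ for $N\le4$, and $16\pi^2/(5\sqrt7)=11.937\ldots$ for $N=5$.

**Proof:** When $|\Pi|=N$ we have $\det\Gamma=4\pi^2/N$, which gives the first statement. It is proved in [Heppes] that $\delta_N=N\pi/\sqrt{12}$ for $N\le4$, and in [Blundon] that $\delta_5=4\pi/\sqrt7$. ∎

## §4. The Honeycomb

We use the scale on which $\alpha$ will turn out to be one. Put

$$n_1=(1,0),\qquad n_2=(-\tfrac12,\tfrac{\sqrt3}2),\qquad n_3=(-\tfrac12,-\tfrac{\sqrt3}2),\qquad s=\tfrac{2\pi}3,\qquad b=\tfrac\pi{\sqrt3}.$$

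Let $H$ be the hexagon with vertices $\pm sn_i$, so that $|H|=2\pi^2/\sqrt3$. The honeycomb $\mathcal H$ consists of the translates of $H$ by

$$\Lambda_0=\{(k\pi,jb):\ j,k\in\mathbb Z,\ j\equiv k\bmod2\}.$$

The dual lattice $\Gamma_0$ is generated by the vectors $2n_i$. The functions

$$f_i(x)=\sin(n_i\cdot x)\qquad(i=1,2,3)$$

are $\Lambda_0$-waves with wave vectors $n_i$, and $J(f_i)=M(f_i)=\frac12$. They are admissible because they are odd about the center of every hexagon.

Let $F=\hat\chi_H/|H|$. This function is real and has the symmetries of $H$, and $\sum_\gamma F(\xi+\gamma)^2=1$ by (2). We need the sign of the Weinstein determinant [Weinstein, Stenger] of the constraint, which is

$$G(\xi)=\sum_{\gamma\in\Gamma_0}\frac{F(\xi+\gamma)^2}{|\xi+\gamma|^2-1}.$$

**Lemma 4.1:** If $|\xi|\le1$ then $F(\xi)\ge3/5$. If $|\xi|<1$ then $G(\xi)\le-1/375$.

**Proof:** Let $\langle\cdot\rangle$ denote the mean over $x\in H$. The variable $z=|x_1|/s$ has density $\frac43$ on $[0,\frac12]$ and $\frac83(1-z)$ on $[\frac12,1]$. Its second and fourth moments are $\frac5{24}$ and $\frac7{80}$. By sixfold symmetry, the second and fourth moments of $H$ are the same in all directions.

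Put $v=s^2|\xi|^2<4.4$. From $\cos z\ge1-z^2/2+z^4/24-z^6/720$ and $(\xi\cdot x)^6\le v(\xi\cdot x)^4$ we obtain

$$F(\xi)\ge1-\frac{5v}{48}+\frac{7v^2}{1920}-\frac{7v^3}{57600}.$$

The right side decreases on $[0,4.4]$ and exceeds $0.601$ at $4.4$. This proves the first statement.

For the second we may assume by symmetry that

$$\xi=(1-r,y),\qquad0<r\le1,\qquad0\le\sqrt3\,y\le1-r,\qquad y\le\tfrac12 .$$

Let $\xi'=\xi-2n_1=(-1-r,y)$. On $H$ we have $|x_1|<\pi$ and $|yx_2|<\pi/2$, so

$$F(\xi)-F(\xi')=2\langle\sin x_1\,\sin rx_1\,\cos yx_2\rangle\ge0 .$$

Also $F(\xi')=\langle\cos((1+r)x_1)\cos yx_2\rangle\ge-\frac12$, because the integrand is nonnegative on the half of $H$ where $|x_1|\le\pi/4$. Writing $w=F(\xi)^2$, we conclude that $F(\xi')^2\le w$.

Put $z=(\sqrt3-y)^2-1$ and

$$\begin{aligned}D_0&=1-|\xi|^2=2r-(r^2+y^2),\\ D_1&=|\xi'|^2-1=2r+(r^2+y^2),\\ D_2&=|\xi-(1,\sqrt3)|^2-1=r^2+z .\end{aligned}$$

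The three points of $\Gamma_0$ nearest to $\xi$ are $0$, $(2,0)$ and $(1,\sqrt3)$, in this order. Thus $D_1\le D_2\le3$, and all remaining denominators in $G$ are at least $D_2$. Since the numerators add up to one,

$$G(\xi)\le-\frac w{D_0}+\frac{F(\xi')^2}{D_1}+\frac{1-w-F(\xi')^2}{D_2}\le-w\Big(\frac1{D_0}-\frac1{D_1}\Big)+\frac{1-2w}{D_2}. \tag{5}$$

Since $D_0D_1\le4r^2$, we have

$$2D_2\Big(\frac1{D_0}-\frac1{D_1}\Big)\ge\Big(1+\frac{y^2}{r^2}\Big)(r^2+z). \tag{6}$$

The right side of (6) is at least $1.6$, as we see by considering two cases.

If $y\le0.4$, it is at least $(y+\sqrt z)^2$ by Cauchy's inequality. The function $y+\sqrt z$ decreases in $y$, and it exceeds $1.27$ at $y=0.4$.

If $0.4\le y\le0.5$, then $z\ge0.51$, $z+y^2\ge0.76$, and $y/r\ge0.4/(1-0.4\sqrt3)>1.3$. So the right side is at least $z+y^2+zy^2/r^2\ge0.76+0.51\cdot1.69>1.6$.

Now (5), (6) and $w\ge0.36$ give $D_2G(\xi)\le1-2.8w\le-0.008$. Since $D_2\le3$, the lemma follows. ∎

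From here on we write $Q=J-M$.

**Lemma 4.2:** Let $u$ be a $\Lambda_0$-wave with wave vector $\xi$, and let $\mu$ be its mean over $H$. Then

- (a) $Q(u)\ge-375|\mu|^2$,
- (b) $Q(u)\ge(\operatorname{dist}(\xi,\Gamma_0)^2-1)|\mu|^2$ if $\operatorname{dist}(\xi,\Gamma_0)\ge1$, and
- (c) if $\mu=0$ and $Q(u)=0$, then $u$ is a multiple of $f_1$, $f_2$ or $f_3$.

**Proof:** Put $h_\gamma=|\xi+\gamma|^2-1$. Then $Q(u)=\sum h_\gamma|c_\gamma|^2$ and $\mu=\sum c_\gamma F(\xi+\gamma)$.

Suppose first that $\operatorname{dist}(\xi,\Gamma_0)\ge1$. Then every $h_\gamma\ge0$, and (a) and (b) follow from $|\mu|^2\le M(u)$. If $Q(u)=0$, only frequencies on the unit circle occur in $u$. Distinct frequencies are at least $2$ apart, so either at most one occurs or they form a pair $\pm n_i$. Since $F$ is even and does not vanish on the unit circle, (c) follows.

Otherwise we may take $|\xi|<1$, so that $h_0<0$ and all other $h_\gamma$ are positive. Put

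$$T=\sum_{\gamma\ne0}\frac{F(\xi+\gamma)^2}{h_\gamma},\qquad Q_+=\sum_{\gamma\ne0}h_\gamma|c_\gamma|^2 .$$

Lemma 4.1 says that $T+\frac1{375}\le F(\xi)^2/|h_0|$. By Cauchy's inequality,

$$F(\xi)^2|c_0|^2\le\big(|\mu|+\sqrt{TQ_+}\big)^2\le\big(\tfrac1{375}+T\big)\big(375|\mu|^2+Q_+\big).$$

Hence $|h_0||c_0|^2\le375|\mu|^2+Q_+$, which is (a). If $\mu=0$, the first inequality gives $|h_0||c_0|^2\le Q_+\,T/(T+\frac1{375})$. Then $Q(u)=0$ forces $u=0$. ∎

**Theorem 4.3:** The honeycomb with hexagons of area one has $\alpha=2\pi^2/\sqrt3$. No periodic partition with mean area one and at most four regions per period has a larger value.

**Proof:** Lemma 2.1 and Lemma 4.2(a) give $\alpha(\mathcal H)\ge1$, and the wave $f_1$ gives equality. Rescale to unit area and apply Corollary 3.2. ∎

## §5. Convex Hexagons Which Improve on the Honeycomb

To increase $\alpha$ we must raise the Rayleigh quotients of all three waves $f_i$. We shall move the vertices so that, to first order, $f_2$ and $f_3$ remain admissible while $f_1$ does not. The correction needed by $f_1$ will have its frequencies in the gaps between the unit discs centered at $\Gamma_0$, so it raises the quotient. A slight stretching of the plane then shares this gain with $f_2$ and $f_3$. Moving a band edge by a distortion of longer period is an idea familiar from solid state physics [Peierls].

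Fix $N\ge5$ and define the constants

$$\phi=\frac{2\pi}N,\qquad\kappa=\frac{3\sqrt3}\pi-1,\qquad p=\frac{2+\kappa}{2-\kappa},\qquad d=\frac{\sqrt3\,(p+\cos\phi)}{\sin\phi},\qquad\theta=\frac1{3N^2},$$

and the sequences

$$a_j=\cos j\phi,\qquad d_j=d\sin j\phi,\qquad z_j=\frac{d(1-\cos\phi)}{2\pi\cos\phi}\sin2j\phi .$$

Every vertex of $\mathcal H$ can be written in exactly one way as $\lambda+(\sigma s,0)$, with $\lambda=(k\pi,jb)\in\Lambda_0$ and $\sigma=\pm1$. Move this vertex by

$$\big(t\,a_j,\ \ \sigma t\,d_j+t^2z_j\big),$$

keeping the edges straight. For small $t$ the result is a tiling $\mathcal H_t$ by convex hexagons. It is periodic under the lattice $\Lambda_N=\{(k\pi,jb)\in\Lambda_0:N\mid j\}$, which has index $N$ in $\Lambda_0$. Let $\mathcal T_t$ be the image of $\mathcal H_t$ under the area-preserving map

$$(x_1,x_2)\mapsto(e^{\theta t^2}x_1,\ e^{-\theta t^2}x_2).$$

**Theorem 5.1:** Assume that $N\ge5$. Then for small $t$ the tiling $\mathcal T_t$ has $N$ regions per period, each region is a convex hexagon of area $|H|$, and

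$$\alpha(\mathcal T_t)=1+\frac{t^2}{3N^2}+o(t^2)\qquad(t\to0).$$

In particular $\alpha(\mathcal T_t)>\alpha(\mathcal H)$ for all sufficiently small $t\ne0$.

**Proof:** Let $\lambda=(k\pi,jb)\in\Lambda_0$, and let $K_t$ be the hexagon of $\mathcal H_t$ which comes from $K=H+\lambda$. Relative to $\lambda$, the vertices of $K$ and their initial velocities are as follows.

| vertex | velocity | vertex | velocity |
|---|---|---|---|
| $(s/2,\,b)$ | $(a_{j+1},-d_{j+1})$ | $(-s/2,\,b)$ | $(a_{j+1},d_{j+1})$ |
| $(s,\,0)$ | $(a_j,d_j)$ | $(-s,\,0)$ | $(a_j,-d_j)$ |
| $(s/2,-b)$ | $(a_{j-1},-d_{j-1})$ | $(-s/2,-b)$ | $(a_{j-1},d_{j-1})$ |

*Step 1: The areas.* The formula for the area of a polygon in terms of its vertices gives exactly

$$|K_t|=|H|+t^2\big[\pi(z_{j+1}-z_{j-1})+(a_{j+1}-a_j)(d_{j+1}-d_j)-(a_j-a_{j-1})(d_j-d_{j-1})\big].$$

The terms in $t$ and $t^3$ cancel between the left and right vertices. Since

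$$(a_{j+1}-a_j)(d_{j+1}-d_j)=-d(1-\cos\phi)\sin(2j+1)\phi,$$

the last two terms in the bracket add up to $-2d(1-\cos\phi)\sin\phi\cos2j\phi$. The first term is the negative of this. Hence $|K_t|=|H|$.

*Step 2: The first variation of the constraints.* Let $V$ be the initial outward normal velocity of $\partial K_t$, which is affine on each edge, and put

$$I_\lambda(u)=\int_{\partial K}uV .$$

For smooth $u$ this is the derivative of $\int_{K_t}u$ at $t=0$. We claim that

$$I_\lambda(f_2)=I_\lambda(f_3)=0,\qquad I_\lambda(f_1)=-L\,e^{in_1\cdot\lambda}\cos j\phi, \tag{7}$$

where $L=2\sqrt3\,\big(p-1+\kappa(p+\cos\phi)\big)$.

Since $f_i(\lambda+x)=e^{in_i\cdot\lambda}f_i(x)$, it suffices to compute the integrals $I(f_i)$ over $\partial H$ with the velocities in the table. The function $V$ is odd in $x_1$ and $f_2-f_3$ is even in $x_1$. Therefore $I(f_2-f_3)=0$.

The functions $f_1$ and $f_2+f_3$ are odd in $x_1$ and even in $x_2$. For such functions the four slanted edges may be combined into the single edge from $(s,0)$ to $(s/2,b)$, with a velocity running linearly from

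$$V_0=2\sqrt3\,a_j\qquad\text{to}\qquad V_1=\sqrt3\,(a_{j+1}+a_{j-1})-W,\qquad\text{where } W=d_{j+1}-d_{j-1}.$$

Parametrize this edge linearly by $r\in[-1,1]$. On it

$$f_1=\cos\frac{\pi r}6,\qquad f_2+f_3=\sin\frac{\pi r}3-\cos\frac{\pi r}6 .$$

The two horizontal edges combine into the edge $(sr/2,b)$, $r\in[-1,1]$, with velocity $-Wr$. On it $f_1=\sin(\pi r/3)$ and $f_2+f_3=0$. Using

$$\frac s2\int_{-1}^1\cos\frac{\pi r}6\,dr=2,\qquad\frac s2\int_{-1}^1r\sin\frac{\pi r}3\,dr=\kappa,$$

we obtain

$$I(f_1)=V_0+V_1-\kappa W,\qquad I(f_2+f_3)=\frac\kappa2(V_1-V_0)-(V_0+V_1).$$

The choice of $d$ gives $W=(p+\cos\phi)V_0$ and $V_1=-pV_0$. The choice of $p$ then makes $I(f_2+f_3)$ vanish, and (7) follows. Since $\kappa>0.65$, $p>1.97$ and $\cos\phi>0.3$, we have $L>8.4$. As $|H|<11.4$, this gives

$$L^2>\tfrac12|H|^2. \tag{8}$$

*Step 3: The upper bound.* By Lemma 2.1 and a change of variables, $\alpha(\mathcal T_t)$ is the infimum of $J^t(u)/M(u)$ over the $\Lambda_N$-waves admissible for $\mathcal H_t$, where

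$$J^t=e^{-2\theta t^2}J_1+e^{2\theta t^2}J_2=M+Q+2\theta t^2(J_2-J_1)+O(t^4)J. \tag{9}$$

By (7), the integrals of $f_2$ over the hexagons of $\mathcal H_t$ are $O(t^2)$. We can therefore make $f_2$ admissible by subtracting a wave $g$ with the same wave vector, built from fixed bumps at the centers of the hexagons, with $M(g)+J(g)=O(t^4)$. Since $-\Delta f_2=f_2$, we have $Q(f_2-g)=Q(g)=O(t^4)$. Also $(J_2-J_1)(f_2)=\frac12M(f_2)$. Hence

$$\alpha(\mathcal T_t)\le1+\theta t^2+O(t^4). \tag{10}$$

*Step 4: The limit of nearly minimizing waves.* Let $t\to0$ along any sequence of nonzero numbers. It suffices to prove the lower bound along a subsequence. Choose $\Lambda_N$-waves $u_t$, admissible for $\mathcal H_t$, with

$$M(u_t)=1,\qquad J^t(u_t)\le\alpha(\mathcal T_t)+t^4 .$$

By (10), $\limsup J(u_t)\le1$. Lemma 2.2 gives a subsequence with wave vectors $\xi_t\to\xi$ and with $u_t\to u$ in $L^2_{\rm loc}$. The limit is admissible for $\mathcal H$, so $J(u)\ge\alpha(\mathcal H)=1$. Consequently $Q(u)=0$ and $u_t\to u$ in $H^1_{\rm loc}$.

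Put $q=(0,2\sqrt3/N)$, so that $q\cdot\lambda=j\phi$. The dual lattice of $\Lambda_N$ is the disjoint union of the cosets $lq+\Gamma_0$, with $l$ taken modulo $N$. Accordingly $u_t=\sum_lu_{t,l}$, where $u_{t,l}$ is a $\Lambda_0$-wave with wave vector $\xi_t+lq$. If $\mu_{t,l}$ is the mean of $u_{t,l}$ over $H$, then

$$Q(u_t)=\sum_lQ(u_{t,l}),\qquad\frac1{|H|}\int_{H+\lambda}u_t=e^{i\xi_t\cdot\lambda}\sum_l\mu_{t,l}\,e^{ilj\phi}. \tag{11}$$

The same formulas hold for $u$. The second shows that every component of $u$ has mean zero over $H$. The first, with Lemma 4.2(a) and (c), then shows that every component is a multiple of some $f_i$. The vectors in the dual lattice of $\Lambda_N$ have integer first coordinates, whereas $n_1-n_2$ and $n_1-n_3$ do not. Hence $u$ is either a combination of $f_2$ and $f_3$, or a multiple of $f_1$.

The difference $\int_{K_t}v-\int_Kv$ is the integral in time of the boundary integral of $v$ times the normal velocity. By the trace inequality, the functionals $t^{-1}(\int_{K_t}-\int_K)$ are therefore uniformly bounded on $H^1$ of a neighborhood of $K$. They converge to $I_\lambda$ on smooth functions. Since $u_t\to u$ in $H^1_{\rm loc}$ and $\int_{K_t}u_t=0$, it follows that

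$$t^{-1}\int_{H+\lambda}u_t\ \longrightarrow\ -I_\lambda(u). \tag{12}$$

We use (12) for $N$ fixed centers $\lambda$, one for each residue of $j$. Through (11) this determines the limits of $\mu_{t,l}/t$.

*Step 5: The lower bound.* Suppose that $u$ is a combination of $f_2$ and $f_3$. By (7), (11) and (12), every $\mu_{t,l}$ is $o(t)$. Lemma 4.2(a) gives $Q(u_t)\ge-o(t^2)$. Since $(J_2-J_1)(u)=\frac12$, formula (9) gives

$$J^t(u_t)\ge1+\theta t^2-o(t^2).$$

Suppose instead that $u=cf_1$, where $|c|^2=2$. We may take $\xi=n_1$. By (7), (11) and (12), $\mu_{t,l}/t$ tends to $cL/(2|H|)$ for $l=\pm1$ and to zero for all other $l$. The points of $\Gamma_0$ are the points $(k,j\sqrt3)$ with $k\equiv j\bmod 2$, and so

$$\operatorname{dist}(n_1\pm q,\Gamma_0)^2-1=\min\Big\{\frac{12}{N^2},\ 3\Big(1-\frac2N\Big)^2-1\Big\}\ge\frac2{N^2}.$$

This inequality is the essential use of the assumption $N\ge5$. Apply Lemma 4.2(b) to $l=\pm1$ and Lemma 4.2(a) to the other components. With (8) we obtain

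$$Q(u_t)\ge\frac2{N^2}\,\frac{L^2}{|H|^2}\,t^2-o(t^2)\ge3\theta t^2-o(t^2).$$

Since $(J_2-J_1)(u)=-1$, formula (9) again gives $J^t(u_t)\ge1+\theta t^2-o(t^2)$. Together with (10) this proves the theorem. ∎

Theorems 4.3 and 5.1 settle Problem 2: the honeycomb is optimal if and only if $N\le4$.

## §6. Application to the Surface and to the Iterative Scheme

Let $\Omega$ be the unit square and let $\mathcal P$ be a partition of $\Omega$ into $m$ polygonal regions. Define $\alpha(\mathcal P)$ by (1), with $H^1(\Omega)$ in place of $H^1(\mathbb R^2)$. Norms without a subscript are $L^2$ norms. The number $\alpha(\mathcal P)$ enters the problem of [Dyn, Ferguson] in two ways.

First, given $v\in H^1(\Omega)$, let $u^*$ minimize $\|\nabla u\|$ among the functions with the same regional integrals as $v$. Then $v-u^*$ is admissible and its gradient is orthogonal to $\nabla u^*$. Therefore

$$\|v-u^*\|\le\alpha(\mathcal P)^{-1/2}\|\nabla v\| .$$

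No reconstruction from these data has a smaller constant, since an admissible $v$ has the same data as $-v$. This is the classical argument of [Golomb, Weinberger].

Second, discretize by linear elements on a uniform triangulation by right triangles with legs $h$. Let $A$ be the stiffness matrix, $D$ its diagonal, and $E^Tu$ the vector of regional integrals. The relaxed Jacobi scheme of [Dyn, Ferguson] has the iteration matrix

$$\begin{bmatrix}D/\omega&E\\E^T&0\end{bmatrix}^{-1}\begin{bmatrix}D/\omega-A&0\\0&0\end{bmatrix}.$$

Apart from zero, its eigenvalues are the numbers $1-\omega\nu$, where $\nu\in(0,2]$ runs through the stationary values of $u^TAu/u^TDu$ on the null space of $E^T$. Here $u^TAu=\|\nabla u\|^2$. The quantity $\frac14h^2u^TDu$ is the trapezoidal rule for $\|u\|^2$, and its square root differs from $\|u\|$ by at most $Ch\|\nabla u\|$. Admissible finite element functions approximate every admissible function in $H^1$ as $h\to0$. Hence, for fixed $\mathcal P$ and fixed $0<\omega<1$, the spectral radius is

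$$1-\tfrac14\,\omega\,\alpha(\mathcal P)h^2+o(h^2).$$

A larger $\alpha(\mathcal P)$ thus gives both a smaller worst error and a faster iteration. It remains to show that the boundary of $\Omega$ does not destroy the gain found in section 5.

**Theorem 6.1:** Assume that $\mathcal T$ is a periodic partition into convex polygons of area one. Then

- (a) if partitions $\mathcal P_\varepsilon$ of $\Omega$ coincide with $\varepsilon\mathcal T$ on a fixed open disc, then $\limsup_{\varepsilon\to0}\varepsilon^2\alpha(\mathcal P_\varepsilon)\le\alpha(\mathcal T)$, and
- (b) there are partitions $\mathcal P_m$ of $\Omega$ into $m$ convex polygons with $\liminf_{m\to\infty}\alpha(\mathcal P_m)/m\ge\alpha(\mathcal T)$.

**Proof:** For (a), take a compactly supported, nearly minimizing function from Lemma 2.1. Scale it by $\varepsilon$ and translate it by a period into the disc.

For (b), consider the square $\ell\Omega$ and put $\eta=\ell^{-1/4}$. Call a region of $\mathcal T$ *outer* if it comes within distance one of the boundary of the square. Cut the part of each outer region which lies in the square along a square grid of mesh $\eta$, and keep the other regions in the square. This gives a convex partition with $\ell^2+O(\ell^{3/2})$ regions.

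Let $u$ be admissible for this partition, and let $U$ be the union of the small pieces. By [Payne, Weinberger], a function of mean zero on a convex set of diameter $\delta$ satisfies $\|u\|\le(\delta/\pi)\|\nabla u\|$ there. Hence $\|u\|_{L^2(U)}\le\eta\|\nabla u\|$.

Let $\varphi$ be the smaller of one and the distance to the complement of the square. The integrals $v_K$ of $\varphi u$ over the regions of $\mathcal T$ vanish unless $K$ is outer, and $\sum|v_K|^2\le\|u\|_{L^2(U)}^2$. The function $w=\varphi u-\sum v_Kg_K$ is admissible for $\mathcal T$, and (3) gives

$$\|\nabla w\|\le(1+C\eta)\|\nabla u\|,\qquad\|u\|\le\|w\|+C\eta\|\nabla u\| .$$

Hence $\|u\|\le(\alpha(\mathcal T)^{-1/2}+O(\eta))\|\nabla u\|$.

Given a large $m$, choose $\ell$ with $\ell^2=(1-o(1))m$ so that there are at most $m$ regions. Bisect regions until there are exactly $m$, which cannot decrease $\alpha$, and scale back to $\Omega$. ∎

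**Corollary 6.2:** There is a constant $c>2\pi^2/\sqrt3$ such that, for all large $m$, the unit square has a partition into $m$ convex polygons with $\alpha\ge cm$. Partitions which coincide on a fixed disc with a honeycomb of cell area $(1+o(1))/m$ have $\alpha\le(2\pi^2/\sqrt3+o(1))m$, however the remaining regions are drawn.

**Proof:** After rescaling to unit area, apply Theorem 6.1(b) to a tiling from Theorem 5.1, and Theorem 6.1(a) to the honeycomb. ∎

## REFERENCES

W. J. Blundon, Multiple packing of circles in the plane, J. London Math. Soc., 38 (1963), 176–182.

D. Bucur and I. Fragalà, Proof of the honeycomb asymptotics for optimal Cheeger clusters, Adv. Math., 350 (2019), 97–129.

D. Bucur, I. Fragalà, B. Velichkov and G. Verzini, On the honeycomb conjecture for a class of minimal convex partitions, Trans. Amer. Math. Soc., 370 (2018), 7149–7179.

K. F. Cheung and R. J. Marks II, Imaging sampling below the Nyquist density without aliasing, J. Opt. Soc. Amer. A, 7 (1990), 92–105.

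N. Dyn and W. E. Ferguson, Jr., The Numerical Solution of a Class of Constrained Minimization Problems, University of Wisconsin-Madison, Mathematics Research Center, TSR #2340, February 1982.

N. Dyn and G. Wahba, On the estimation of functions of several variables from aggregated data, SIAM J. Math. Anal., 13 (1982), 134–152.

M. S. Floater and E. Sande, Optimal spline spaces for $L^2$ $n$-width problems with boundary conditions, Constr. Approx., 50 (2019), 1–18.

M. Golomb and H. F. Weinberger, Optimal approximation and error bounds, in On Numerical Approximation, R. E. Langer, ed., University of Wisconsin Press, Madison (1959), 117–190.

T. C. Hales, The honeycomb conjecture, Discrete Comput. Geom., 25 (2001), 1–22.

A. Heppes, Mehrfache gitterförmige Kreislagerungen in der Ebene, Acta Math. Acad. Sci. Hungar., 10 (1959), 141–148.

P. Kuchment, Floquet Theory for Partial Differential Equations, Birkhäuser, Basel (1993).

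A. A. Melkman and C. A. Micchelli, Spline spaces are optimal for $L^2$ $n$-width, Illinois J. Math., 22 (1978), 541–564.

H. Owhadi, Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games, SIAM Review, 59 (2017), 99–149.

A. Papoulis, Generalized sampling expansion, IEEE Trans. Circuits and Systems, 24 (1977), 652–654.

L. E. Payne and H. F. Weinberger, An optimal Poincaré inequality for convex domains, Arch. Rational Mech. Anal., 5 (1960), 286–292.

R. E. Peierls, Quantum Theory of Solids, Clarendon Press, Oxford (1955).

D. P. Petersen and D. Middleton, Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces, Information and Control, 5 (1962), 279–323.

W. Tobler, Smooth pycnophylactic interpolation for geographical regions, J. Amer. Statist. Assoc., 74 (1979), 519–530.

H. F. Weinberger, An isoperimetric inequality for the $N$-dimensional free membrane problem, J. Rational Mech. Anal., 5 (1956), 633–636.

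A. Weinstein and W. Stenger, Methods of Intermediate Problems for Eigenvalues, Academic Press, New York (1972).
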